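\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Rl}{\mathcal R^\phi_*}
\newcommand{\Rm}{\mathcal R_*}
\newcommand{\B}{\mathcal B^\beta_r}
\newcommand{\HH}{\mathcal H^{\mathrm H}}
\newcommand{\HC}{\mathcal H^{\mathrm C}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Estimating the Bayes Logistic Risk: Exact Minimax Rates\\ for Every Smoothness and Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logistic (cross entropy) risk of a classifier is the sum of its excess risk and the Bayes logistic risk, which is the conditional entropy of the label. Generalization theory bounds the first term, but a test set measures only the sum. We determine how accurately the two can be separated. Suppose that the conditional class probability is H\"older-$\beta$ smooth on $[0,1]^d$ and may reach $0$ and $1$, and that the input distribution is unknown and arbitrary. For every $\beta>0$, the minimax rate for estimating the Bayes logistic risk is
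\[
n^{-\frac{\beta}{\beta+d}}(\log n)^{-\frac{\beta+2d}{\beta+d}}+n^{-\frac12}.
\]
The same rate is minimax for the differential entropy of a H\"older density. This closes the gap between the upper bound of Han, Jiao, Weissman and Wu and the lower bound of Jiao, Gao and Han, and it removes the restriction $\beta\le2$. In particular, the usual rule that optimal entropy estimation replaces $n$ by $n\log n$ fails on H\"older balls, where the gain is larger. Our estimator combines a confidence band built from Lewis-type weights with analytic extrapolation across resolution levels. The method also gives the exact rate for the Bayes misclassification error. For the compositional classes with maximum functions used in the theory of deep classifiers, we show that the logarithmic gain disappears.
\end{abstract}

\noindent{\bf Keywords and phrases:} binary classification; logistic loss; Bayes risk; entropy estimation; minimax rates

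\section{Introduction}

We consider binary classification with inputs in $[0,1]^d$ and labels in $\{-1,1\}$. Let $P$ be the data distribution, $P_X$ its input marginal, and $\eta(x)=P(\{1\}|x)$ its conditional probability function. With $\phi(u)=\log(1+e^{-u})$, the logistic risk of a function $f$ is $\mathcal R_P^\phi(f)=\int\phi(yf(x))\dd P$. Its infimum over measurable $f$ is the \emph{Bayes logistic risk}
\begin{equation}\label{bayes}
\Rl(P)=\int H(\eta)\dd P_X,\qquad H(u)=-u\log u-(1-u)\log(1-u)
\end{equation}
(see Lemma C.3 of \cite{ZSZ}). The excess logistic risk is $\mathcal E_P^\phi(f)=\mathcal R^\phi_P(f)-\Rl(P)$. The Bayes misclassification error is $\Rm(P)=\int\min\{\eta,1-\eta\}\dd P_X$.

Zhang, Shi and Zhou \cite{ZSZ} proved that ReLU networks trained with the logistic loss have excess logistic risk $n^{-\beta/(\beta+d)}$, up to logarithms, when $\eta$ is H\"older-$\beta$ smooth. They also proved that no method does better. They assume nothing about $P_X$, and they let $\eta$ approach $0$ and $1$, as it does in well classified data.

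Such a result does not tell us how much of an observed test loss could still be removed. For that we must estimate $\Rl(P)$. The simplest estimate is the test loss of the best available classifier. Its bias is the excess risk of that classifier, so it cannot be used to measure that excess risk. We ask whether $\Rl(P)$ can be estimated more accurately than it can be attained, and by how much.

The difficulty is the one met in \cite{ZSZ}: the derivative $H'(u)=\log\frac{1-u}{u}$ is unbounded. For the closely related problem of estimating the entropy of a density that may vanish, the best upper bound we know of is $(n\log n)^{-\beta/(\beta+d)}+n^{-1/2}$, proved for $\beta\le2$ \cite{HJWW}. On H\"older balls it does not match the known lower bound \cite{JGH}.

We obtain the following results.
\begin{itemize}
\item We prove an inequality for estimating polynomials of logarithmic degree in the values of $\eta$ at arbitrary design points. The bias is exponentially small in the degree (Theorem \ref{local}).
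\item From it we derive rates that hold for every $\beta>0$.
\begin{itemize}
\item[$\circ$] The Bayes logistic risk can be estimated at the rate
\begin{equation}\label{rate}
\varepsilon_n:=\frac1{(\log n)^2}\Big(\frac{\log n}{n}\Big)^{\frac\beta{\beta+d}}+\frac1{\sqrt n}
=n^{-\frac{\beta}{\beta+d}}(\log n)^{-\frac{\beta+2d}{\beta+d}}+n^{-\frac12},
\end{equation}
uniformly over all input distributions (Theorem \ref{upper}).
\item[$\circ$] The differential entropy of a H\"older density can be estimated at the same rate (Theorem \ref{density}).
\item[$\circ$] The Bayes misclassification error can be estimated at the rate $\varepsilon_n':=(\log n)^{-1}(\log n/n)^{\beta/(2\beta+d)}$ (Theorem \ref{upper}).
\end{itemize}
\item These three rates are optimal up to constant factors (Theorem \ref{lower}).
\item For the compositional classes of \cite{ZSZ}, under mild conditions on the architecture, the exact rate is the learning rate plus $n^{-1/2}$. There is no logarithmic gain (Theorems \ref{compupper} and \ref{complower}).
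\end{itemize}

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 concludes. Appendices A and B contain the tools, and Appendix C contains the proofs.

\subsection{Conventions and Notations}

Logarithms are natural, $0\log0=0$, and $n\ge2$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the parameters of the class under discussion, and so do the constants in $\lesssim$, $\gtrsim$ and $\asymp$. We write $|I|$ for the size of a finite set and $\|g\|_\Omega$ for the uniform norm on $\Omega$. The coefficient of $z^j$ in a power series $F$ is $[z^j]F$. For a complex random variable, $\Var\xi=\E|\xi-\E\xi|^2$. An estimator is a measurable, possibly randomized, function of $n$ i.i.d.\ observations.

\subsection{Spaces of Data Distributions}

Let $k=\lceil\beta\rceil-1$. The H\"older ball $\B=\B([0,1]^d)$ consists of the $k$ times continuously differentiable functions $g$ with
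\[
\max_{|\alpha|\le k}\|D^\alpha g\|_{[0,1]^d}+\max_{|\alpha|=k}\sup_{x\ne x'}\frac{|D^\alpha g(x)-D^\alpha g(x')|}{\|x-x'\|_2^{\beta-k}}\le r .
\]
By Taylor's theorem, on a cube of side $h$ such a function is within $Ch^\beta$ of a polynomial of degree less than $\beta$.

The class $\HH$ consists of all $P$ whose conditional probability function agrees $P_X$-a.s.\ with a member of $\B$. We denote that member by $\eta$ as well. It need not take values in $[0,1]$ outside the support of $P_X$. This is the class $\mathcal H_1^{d,\beta,r}$ of \cite{ZSZ}.

The class $\HC$ is defined in the same way, with $\eta=g_q\circ\cdots\circ g_0$. Here $q\ge1$, $g_0$ is defined on $[0,1]^d$, the maps $g_0,\dots,g_{q-1}$ take values in $[0,1]^K$, and $g_q$ is real valued. Each component of each $g_i$ is either the maximum of at most $d_\star$ of its arguments, or a function of $d_*\le\min\{d,K\}$ arguments that lies in $\B([0,1]^{d_*})$. This is the class $\mathcal H^{d,\beta,r}_{4,q,K,d_\star,d_*}$ of \cite{ZSZ}. We put $\beta_*=\beta\min\{1,\beta\}^q$.

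Finally, $\mathcal D$ is the set of probability densities in $\B$, and $\Ent(f)=-\int f\log f$.

\section{Main Results}

\subsection{Main Upper Bounds}

Our first result concerns one cube with fixed design points. A polynomial $c$ serves as a preliminary estimate of $\eta$, and $\sigma$ measures its accuracy.

\begin{thm}\label{local}
For every $A\ge1$ there is $C_0\ge2$, depending only on $(d,\beta,r,A)$, for which the following holds. Let $Q\subset[0,1]^d$ be a cube of side $h$, and let $(x_i)_{i\in I}$ be a finite family of points of $Q$. Let $c$ be a polynomial of degree less than $\beta$, and put $c_i=c(x_i)$. Let $N\ge1$ be an integer, and let $\tau,\sigma>0$ satisfy
\[
h^\beta\le\tau\le\min_ic_i,\qquad \sigma^2\ge\max\{N,\;h^{2\beta}|I|/\tau\}.
\]
From these data one can construct numbers $\Delta_i>0$ with
\begin{equation}\label{budget}
\sum_{i\in I}\frac{\Delta_i^2}{c_i+\Delta_i}\le C_0\sigma^2 .
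\end{equation}
For any real univariate polynomials $(\Pi_i)_{i\in I}$ of degree at most $N$, one can also construct a function $U:\{0,1\}^I\to\R$ with the following property.

Let $\eta\in\B$, with values $\eta_i=\eta(x_i)\in[0,1]$, satisfy
\begin{equation}\label{pilot}
\sum_{i\in I}(\sqrt{\eta_i}-\sqrt{c_i})^2\le A\sigma^2,\qquad \max_i|\eta_i-c_i|\le C_0^{-N}.
\end{equation}
Let $Z_i$ be independent Bernoulli variables with means $\eta_i$, and put $W=\sum_i\|\Pi_i\|_{[0,1]}$. Then $|\eta_i-c_i|\le C_0\Delta_i$ for all $i$, and
\begin{equation}\label{bv}
\Big|\E U(Z)-\sum_{i\in I}\Pi_i\Big(\frac{\eta_i-c_i}{\Delta_i}\Big)\Big|\le e^{-N}W,\qquad
\Var U(Z)\le \frac{C_0^NW^2}{\sigma^2}.
\end{equation}
\end{thm}

The theorem does two things. First, it turns the average bound in \eqref{pilot} into a pointwise band, whose total size \eqref{budget} is of the same order. No regularity of the design is needed, and $\eta$ may vary over many orders of magnitude within $Q$.

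Second, the bias in \eqref{bv} contains no smoothing error, although the $\Pi_i$ are evaluated at the exact values of $\eta$. To achieve this, we expand $\eta-c$ over dyadic resolution levels and multiply level $j$ by $z^j$. The target becomes the value at $z=1$ of a function that is analytic on a disc of radius larger than one. For small $|z|$ the fine levels are damped, and the function can be estimated with little bias and variance. We then extrapolate to $z=1$, using $O(N)$ Taylor coefficients.

Our main theorem follows by taking $N\asymp\log n$.

\begin{thm}\label{upper}
Let $d\ge1$ and $\beta,r>0$. There are estimators $\hat R_n$ and $\hat R_n'$ such that
\[
\sup_{P\in\HH}\big(\E|\hat R_n-\Rl(P)|^2\big)^{1/2}\lesssim\varepsilon_n,\qquad
\sup_{P\in\HH}\big(\E|\hat R_n'-\Rm(P)|^2\big)^{1/2}\lesssim\varepsilon_n'.
\]
\end{thm}

The first term of \eqref{rate} has a simple meaning. Near zero, the data locate $\eta$ with high confidence in an interval of typical length $t=(\log n/n)^{\beta/(\beta+d)}$. On $[0,t]$, polynomials of degree $N$ approximate $u\log u$ with error of order $t/N^2$. Theorem \ref{local} shows that no larger error has to be paid. The proof estimates $\int\eta\log\eta\dd P_X$ for one label at a time, so the first bound also holds for any fixed number of classes.

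Subtracting $\hat R_n$ from the empirical logistic risk gives the following.

\begin{cor}\label{excess}
Let $f$ be a classifier with $|f|\le F$ that is independent of the sample. Then $\hat{\mathcal E}=\frac1n\sum_{i=1}^n\phi(Y_if(X_i))-\hat R_n$ satisfies
\[
\sup_{P\in\HH}\big(\E|\hat{\mathcal E}-\mathcal E_P^\phi(f)|^2\big)^{1/2}\lesssim\varepsilon_n+F/\sqrt n .
\]
\end{cor}

The networks of \cite{ZSZ} have $F\lesssim\log n$. When $\beta<d$, their excess risk can therefore be measured with an error smaller than the minimax excess risk by the factor $(\log n)^{(\beta+2d)/(\beta+d)}$.

Since $P_X$ is unrestricted, Theorem \ref{upper} applies to the task of telling a sample from uniform noise. This gives the next result.

\begin{thm}\label{density}
Let $d\ge1$, $\beta>0$ and $r\ge1$. There is an estimator $\hat E_n$, based on $n$ draws from $f$, such that
\[
\sup_{f\in\mathcal D}\big(\E|\hat E_n-\Ent(f)|^2\big)^{1/2}\lesssim\varepsilon_n .
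\]
\end{thm}

For compositional classes we use only the test loss of a good learner. The argument is standard, and we include it because the resulting rate is exact.

\begin{thm}\label{compupper}
There is an estimator $\hat R_n$ such that
\[
\sup_{P\in\HC}\E|\hat R_n-\Rl(P)|\lesssim n^{-\frac{\beta_*}{\beta_*+d_*}}+n^{-\frac12}.
\]
\end{thm}

\subsection{Main Lower Bounds}

The infima below are over all estimators. The classification bounds hold even if $P_X$ is known to be the Lebesgue measure.

\begin{thm}\label{lower}
Let $d\ge1$ and $\beta>0$. For all large $n$:
\begin{itemize}
\item[(1)] if $r>0$, then $\inf_{\hat R}\sup_{P\in\HH}\E|\hat R-\Rl(P)|\gtrsim\varepsilon_n$;
\item[(2)] if $r>1/2$, then $\inf_{\hat R}\sup_{P\in\HH}\E|\hat R-\Rm(P)|\gtrsim\varepsilon_n'$;
\item[(3)] if $r\ge r_0(d,\beta)$, then $\inf_{\hat E}\sup_{f\in\mathcal D}\E|\hat E-\Ent(f)|\gtrsim\varepsilon_n$.
\end{itemize}
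\end{thm}

Part (3) is due to Jiao, Gao and Han \cite{JGH}, who work on the torus. We derive it along with (1) for completeness.

\begin{thm}\label{complower}
Suppose that $q\ge2$, $d_\star\ge2$, $K\ge d_*\ge2$ and $d\ge2d_*$. For all $\beta,r>0$ and all large $n$,
\[
\inf_{\hat R}\sup_{P\in\HC}\E|\hat R-\Rl(P)|\gtrsim n^{-\frac{\beta_*}{\beta_*+d_*}}+n^{-\frac12}.
\]
\end{thm}

For learning, \cite{ZSZ} shows that $\HC$ behaves like a H\"older class with parameters $(\beta_*,d_*)$. For estimating the Bayes risk, the two classes differ when $\beta_*<d_*$. On the H\"older class, the held-out loss of every learner is a suboptimal estimator, by Corollary 2.1 of \cite{ZSZ} and Theorem \ref{upper}. On $\HC$, the held-out loss of an optimal learner cannot be improved.

\section{Discussions on Related Work}

\paragraph{Classification.}
Rates for the excess logistic risk and related divergences, with probabilities near zero, appear in \cite{BS,ZSZ,BFR,YT}. Optimal misclassification rates are given in \cite{AT} for H\"older classes and in \cite{ZSZ2} for $\HC$. These papers do not estimate the Bayes risk. Without assumptions, estimates of the Bayes error can converge arbitrarily slowly \cite{ADG}. In linear models, Kong and Valiant \cite{KV} showed that the best achievable risk can be estimated from fewer samples than learning requires.

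\paragraph{Entropy estimation.}
The closest work is that of Han, Jiao, Weissman and Wu \cite{HJWW}. They obtain the minimax rate $(n\log n)^{-\beta/(\beta+d)}+n^{-1/2}$ for $0<\beta\le2$, on Lipschitz balls defined through an $L^p$ norm with $2\le p<\infty$. They smooth the density with a nonnegative kernel and estimate the entropy of the smoothed density by polynomial approximation.

H\"older balls correspond to $p=\infty$. There the upper bound of \cite{HJWW} applies, but the lower bound does not. The lower bound of \cite{JGH} has a nonparametric term smaller by the factor $(\log n)^{2d/(\beta+d)}$. Theorem \ref{density} shows that this lower bound is the true rate. To our knowledge, this is new for $\beta\le2$ as well as for $\beta>2$. The progress is in the power of the logarithm: for the Bayes logistic risk, the correct power of $n$ in the upper bound already follows from \cite{ZSZ} by sample splitting. Faster rates are available for smooth functionals, and hence for densities bounded away from zero \cite{BM}.

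\paragraph{Techniques.}
Combining best approximation with unbiased estimation of powers, and proving lower bounds by moment matching, goes back to Lepski, Nemirovski and Spokoiny \cite{LNS} and to Cai and Low \cite{CL}. It was developed for discrete entropy in \cite{WY,JVHW} and for $L^r$ norms on Besov balls in \cite{HJM}. Our result on $\Rm$ is the classification counterpart of the $L^1$ problem in \cite{LNS,HJM}.

Discarding products of several fine resolution levels is an idea from the estimation of smooth functionals \cite{KP,RLTV}. Our extrapolation is a version of it that remains effective when the degree grows like $\log n$. Lemma \ref{lewis} adapts Lewis weights \cite{Lewis}, and the iteration of Cohen and Peng \cite{CP}, to a geometry between $L^1$ and $L^2$. Theorem \ref{compupper} uses the mixture estimator of Yang and Barron \cite{YB}. The second moment computation for Theorem \ref{complower} is the usual one for a rank-one signal, as in \cite{MRZ}.

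\section{Conclusion}

We have found the minimax rate for the Bayes logistic risk on H\"older classes, up to constants, for every smoothness and with no condition on the inputs. The same argument settles the rate for differential entropy on H\"older balls and for the Bayes misclassification error. When $\beta<d$, the optimal logistic risk is easier to estimate than to attain. Composition with maximum functions removes this advantage.

Our estimators use the values of $\beta$ and $r$, and we have not tried to make their constants practical. We do not know the exact rate for compositions with $\beta>1$ and no maximum functions, or for $\HC$ when $d<2d_*$.

\appendix

\section{Polynomial Approximation}

\begin{lem}\label{coef}
If $\Pi(y)=\sum_{k=0}^N\pi_ky^k$ and $N\ge1$, then $\sum_k|\pi_k|\le(4e)^N\|\Pi\|_{[0,1]}$.
\end{lem}
\begin{proof}
Interpolate at the points $j/N$, $0\le j\le N$. The absolute coefficients of the $j$-th Lagrange polynomial sum to at most $2^NN^N/(j!(N-j)!)$. The sum over $j$ is $4^NN^N/N!\le(4e)^N$.
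\end{proof}

Put $\ell(s)=s\log s-s+1$. Then $0\le\ell(s)\le(s-1)^2$ for $s\ge0$.

\begin{lem}\label{approx}
For $B\ge1$ and $N\ge4$, there is a polynomial $p$ of degree at most $N$ such that $|p(s)-\ell(s)|\le C_B(s-1)^2/N^2$ on $[0,B]$. The constant depends only on $B$.
\end{lem}
\begin{proof}
Let $k=\lfloor N/2\rfloor$, and define $G(\sin^2\vartheta)=\big(\sin (k\vartheta)/(k\sin\vartheta)\big)^4$. Then $G$ is a polynomial of degree $2k-2$ with $G(0)=1$, and $0\le G(v)\le\min\{1,(k^2v)^{-2}\}$ on $[0,1]$. The function
\[
p(s)=\int_1^s(s-v)\frac{1-G(v/B)}v\dd v
\]
is a polynomial of degree at most $2k-1$. Since $\ell(s)=\int_1^s(s-v)v^{-1}\dd v$,
\[
\ell(s)-p(s)=\int_1^s(s-v)\frac{G(v/B)}{v}\dd v .
\]
This is nonnegative. For $s\ge1/2$ it is at most $4B^2k^{-4}(s-1)^2$. For $s<1/2$ it is at most $\int_0^1G(v/B)\dd v\le2B/k^2$.
\end{proof}

Let $e_N(g)$ be the error of best uniform approximation of a continuous $g$ on $[-1,1]$ by polynomials of degree at most $N$. We use three classical facts.
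\begin{itemize}
\item[(F1)] If $g$ is $1$-Lipschitz, then $e_N(g)\lesssim1/N$ (Jackson; see \cite{Timan}).
\item[(F2)] We have $e_N(|\theta|)\gtrsim N^{-1}$ and $e_N((1+\theta)\log(1+\theta))\gtrsim N^{-2}$ (Bernstein and Ibragimov; see \cite{Timan,WY,JVHW}).
\item[(F3)] There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $N$ moments and $\int g\dd\nu_1-\int g\dd\nu_0=2e_N(g)$ (Hahn--Banach duality; see \cite{LNS,CL}).
\end{itemize}

\section{Weighted Projections and Estimation of Powers}

\begin{lem}\label{lewis}
Let $I$ be finite, let $V\subset\R^I$ be a subspace of dimension at most $D$, and let $v\in(0,\infty)^I$ and $s>0$. There is $\delta\in[0,\infty)^I$ with the following property. Put $\|f\|^2=\sum_if_i^2/(v_i+\delta_i)$, and let $P$ be the matrix of the orthogonal projection onto $V$ for this norm. Then, for all $i\in I$ and $f\in\R^I$,
\[
\sum_lP(i,l)^2(v_l+\delta_l)=\frac{\delta_i^2}{s^2},\qquad |(Pf)_i|\le\frac{\delta_i\|f\|}{s},\qquad\|\delta\|^2\le Ds^2 .
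\]
\end{lem}
\begin{proof}
For $\omega\in(0,\infty)^I$, let $k_i(\omega)=\max\{u_i^2:u\in V,\ \sum_lu_l^2/\omega_l\le1\}$. This function is continuous and nondecreasing in $\omega$, and $k_i(\omega)\le\omega_i$.

If $(u^a)$ is an orthonormal basis of $V$ for the weights $1/\omega$, then $k_i=\sum_a(u_i^a)^2$ and $P(i,l)=\sum_au_i^au_l^a/\omega_l$. It follows that
\[
\sum_lP(i,l)^2\omega_l=k_i,\qquad (Pf)_i^2\le k_i\sum_l f_l^2/\omega_l,\qquad\sum_ik_i/\omega_i=\dim V .
\]
So it suffices to solve $\delta_i=s\sqrt{k_i(v+\delta)}$. Iterate this map starting from $\delta=0$. The iterates increase, so each satisfies $\delta_i\le s\sqrt{v_i+\delta_i}$. They are therefore bounded, and their limit is a solution.
\end{proof}

\begin{lem}\label{power}
Let $(\xi_l)$ be finitely many independent bounded real variables with means $b_l$, and let $a_l\in\mathbb C$. Put
\[
y=\sum_la_lb_l,\qquad s^2=\sum_l|a_l|^2\Var\xi_l,\qquad\theta=\sum_l|a_lb_l|^2 .
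\]
Define $M_k=k!\,[u^k]\prod_l(1+ua_l\xi_l)$. If $k^2\theta\le1/4$, then
\[
|\E M_k-y^k|\le2k^2\theta e^{k|y|},\qquad\Var M_k\le8k^2s^2e^{2k|y|+4k^2s^2}.
\]
\end{lem}
\begin{proof}
The case $k=0$ is trivial. Let $k\ge1$, $G(u)=\prod_l(1+ua_l\xi_l)$ and $|u|=k$. Then $|ua_lb_l|\le1/2$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, we have $\E G(u)=e^{uy+\omega}$ with $|\omega|\le k^2\theta$. Hence
\[
|\E G(u)-e^{uy}|\le2k^2\theta e^{k|y|},\qquad|\E G(u)|^2\le2e^{2k|y|}.
\]
By independence,
\[
\E|G(u)|^2=\prod_l\big(|1+ua_lb_l|^2+k^2|a_l|^2\Var\xi_l\big)\le|\E G(u)|^2e^{4k^2s^2}.
\]
Thus $\Var G(u)\le8k^2s^2e^{2k|y|+4k^2s^2}$. By Cauchy's formula, $M_k$ and $y^k$ are the averages over $|u|=k$ of $k!u^{-k}G(u)$ and $k!u^{-k}e^{uy}$. Both claims follow from $k!\le k^k$ and Minkowski's inequality.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{local}}

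Put $t=h^\beta$. Let $D$ be the dimension of the space of polynomials of degree less than $\beta$. In each use of Lemma \ref{lewis}, $V$ consists of the value vectors of these polynomials at the points concerned. Constants $C$ may depend on $A$ but not on $C_0$, which is chosen last.

\paragraph{Step 1: construction of $\Delta$.}
Apply Lemma \ref{lewis} on $I$, with base weights $(c_i)$ and $s=\sigma$. Call the results $\delta^0$ and $P_0$, and put $v_i=c_i+\delta_i^0$.

For $j\ge1$, partition $Q$ into $2^{jd}$ cubes $R$ of side $2^{-j}h$, and let $I_R=\{i:x_i\in R\}$. Apply the lemma on each nonempty $I_R$, with base weights $(v_i)$ and
\[
s_R^2=2^{-j\beta}\big(2^{-jd}\sigma^2+t^2|I_R|/\tau\big).
\]
Note that $\sum_Rs_R^2\le2^{1-j\beta}\sigma^2$. Joining the blocks gives a vector $\delta^j$ and a block diagonal matrix $P_j$. Define
\[
\Delta_i=\max\Big\{t,\ \sup_{j\ge0}\delta_i^j\Big\}.
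\]
This is finite, because $(\delta_i^j)^2\le2D\sigma^2(v_i+\delta_i^j)$.

Every weight used above is at most $2(c_i+\Delta_i)$, and $\Delta_i^2\le t^2+\sum_j(\delta_i^j)^2$. Therefore
\[
\sum_i\frac{\Delta_i^2}{c_i+\Delta_i}\le\frac{t^2|I|}\tau+2D\sigma^2\Big(1+\sum_{j\ge1}2^{1-j\beta}\Big)\le C\sigma^2 .
\]
This proves \eqref{budget}. The first identity of Lemma \ref{lewis} also gives
\begin{equation}\label{noise}
\sum_lP_j(i,l)^2v_l\le2^{j(\beta+d)}\Delta_i^2/\sigma^2\qquad(j\ge0).
\end{equation}

\paragraph{Step 2: the band.}
Put $b_i=\eta_i-c_i$. By Taylor's theorem, $b=u+e$ with $u\in V$ and $|e_i|\le Ct$.

Let $\varphi_i(y)=y^2/(c_i+|y|)$. It increases with $|y|$ and satisfies $\varphi_i(2y)\le4\varphi_i(y)$, so $\varphi_i(u_i)\le4\varphi_i(b_i)+4\varphi_i(e_i)$. Moreover $\varphi_i(b_i)\le4(\sqrt{\eta_i}-\sqrt{c_i})^2$ and $\varphi_i(e_i)\le Ct^2/\tau$. By \eqref{pilot}, we get $\sum_i\varphi_i(u_i)\le C\sigma^2$.

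Define $\lambda\ge0$ by $\lambda^2\sigma^2=\sum_iu_i^2/v_i$. Since $P_0u=u$, Lemma \ref{lewis} gives $|u_i|\le\lambda\delta_i^0$. If $\lambda\ge1$, then $c_i+|u_i|\le\lambda v_i$, and so
\[
\lambda^2\sigma^2\le\lambda\sum_i\varphi_i(u_i)\le C\lambda\sigma^2 .
\]
Hence $\lambda\le C$ in all cases, and $|b_i|\le C(\delta_i^0+t)$. As $t\le c_i$, we obtain
\begin{equation}\label{band}
|b_i|\le C\Delta_i,\qquad|b_i|\le Cv_i,\qquad\Var Z_i\le\eta_i\le Cv_i .
\end{equation}

\paragraph{Step 3: accuracy of the projections.}
On a cube $R$ of level $j\ge1$, write $b=u+e$, where $u$ comes from a polynomial and $|e_i|\le Ct2^{-j\beta}$. In the norm attached to $R$,
\[
\|e\|^2\le C2^{-2j\beta}t^2|I_R|/\tau\le C2^{-j\beta}s_R^2 .
\]
For $j=0$ we likewise have $\|e\|^2\le C\sigma^2$. Since $P_jb-b=P_je-e$, Lemma \ref{lewis} yields
\begin{equation}\label{proj}
|(P_jb)_i-b_i|\le C2^{-j\beta/2}\Delta_i\qquad(j\ge0).
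\end{equation}

\paragraph{Step 4: an analytic function.}
Set $P_{-1}=0$, and define
\[
y_i(z)=\frac1{\Delta_i}\sum_{j\ge0}z^j\big((P_j-P_{j-1})b\big)_i,\qquad F(z)=\sum_{i\in I}\Pi_i(y_i(z)).
\]
By \eqref{band} and \eqref{proj}, the $j$-th coefficient of $y_i$ has modulus at most $C2^{-j\beta/2}$, and $y_i(1)=b_i/\Delta_i$. So $F(1)$ is the sum to be estimated.

On the disc $|z|\le2^{\beta/4}$ we have $|y_i|\le C$, and hence $|F|\le C^NW$ by Lemma \ref{coef}. Write $S_JF=\sum_{j=0}^J[z^j]F$. Cauchy's estimate gives $|F(1)-S_JF|\le C^N2^{-J\beta/4}W$. We can therefore fix an integer $J\le CN$, independent of $\eta$, with
\begin{equation}\label{trunc}
|F(1)-S_JF|\le\tfrac12e^{-N}W .
\end{equation}

\paragraph{Step 5: estimation on a small circle.}
Let $\rho=2^{-1-(\beta+d)/2}$, and define
\[
a_{il}(z)=\frac1{\Delta_i}\sum_{j\ge0}z^j(P_j-P_{j-1})(i,l).
\]
By \eqref{noise}, these series converge for $|z|<2\rho$, and there $\sum_la_{il}(z)b_l=y_i(z)$. For $|z|=\rho$, \eqref{noise} and the triangle inequality give $\sum_l|a_{il}(z)|^2v_l\le16/\sigma^2$. Put $\zeta=C_0^{-N}$. By \eqref{pilot} and \eqref{band},
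\[
\sum_l|a_{il}(z)|^2\Var Z_l\le\frac C{\sigma^2}\le\frac CN,\qquad\sum_l|a_{il}(z)b_l|^2\le\frac{C\zeta}N .
\]
Write $\Pi_i(y)=\sum_k\pi_{ik}y^k$, and define
\[
\hat F(z)=\sum_{i\in I}\sum_{k=0}^N\pi_{ik}\,k!\,[u^k]\prod_{l\in I}\big(1+u\,a_{il}(z)(Z_l-c_l)\big),\qquad U=S_J\hat F .
\]
The statistic $U$ is real, and its definition does not involve $\eta$.

If $C_0$ is large, then $CN\zeta\le1/4$, so Lemma \ref{power} applies for every $k\le N$. Together with Lemma \ref{coef}, it gives
\[
|\E\hat F(z)-F(z)|\le C^N\zeta W,\qquad(\Var\hat F(z))^{1/2}\le C^NW/\sigma\qquad(|z|=\rho).
\]
By Cauchy's formula, $S_J$ is integration against a complex measure on $|z|=\rho$ of total variation at most $2\rho^{-J}\le C^N$. Hence
\[
|\E U-S_JF|\le C^N\zeta W,\qquad\Var U\le C^NW^2/\sigma^2 .
\]
Combining this with \eqref{trunc}, and taking $C_0$ large, proves \eqref{bv}. \qed

\subsection{Proof of Theorem \ref{upper}}

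We may assume that $n$ is large and that there are $2n$ observations. Code the labels as $0$ and $1$. Call the two halves of the sample $(X_i',Z_i')_{i\le n}$ and $(X_i,Z_i)_{i\le n}$. Put $L=\log n$ and $\eta_i=\eta(X_i)$.

We estimate $T=\int g(\eta)\dd P_X$ in two cases, indexed by $\kappa\in\{1,2\}$.
\begin{itemize}
\item For $\kappa=1$, take $g(u)=u\log u$. Applying the result to $\eta$ and to $1-\eta$ gives an estimator of $\Rl(P)$.
\item For $\kappa=2$, take $g(u)=|u-\frac12|$, and assume that $\eta\in[\frac14,\frac34]$ almost surely. To reach this case, replace each label by a fair coin with probability $\frac12$. This turns $\eta$ into $\frac14+\frac\eta2$, and the original Bayes error equals $\frac12-2T$.
\end{itemize}
These reductions increase the H\"older radius by at most one.

Let $h$ be an integer power of $2$ with $h\asymp(L/n)^{1/(\kappa\beta+d)}$, and put $t=h^\beta$. Set $\tau=t$ if $\kappa=1$, and $\tau=1/8$ if $\kappa=2$. Partition $[0,1]^d$ into dyadic cubes $Q$ of side $h$, and put
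\[
I_Q=\{i:X_i\in Q\},\qquad\sigma_Q^2=L+t^2|I_Q|/\tau .
\]
Then
\begin{equation}\label{total}
\sum_Q\sigma_Q^2=Lh^{-d}+nt^2/\tau\le Cnt^\kappa .
\end{equation}

\paragraph{Step 1: a coarse estimate.}
Let $h_0$ be the smallest integer power of $2$ that is at least $\max\{h,n^{-1/(4d)}\}$. There are at most $n^{1/4}$ dyadic cubes of side $h_0$. Retain such a cube if it contains at least $n^{1/4}$ of the $X_i'$. On a retained cube, let $\bar Z$ be the average of the corresponding labels.

Chernoff's and Hoeffding's inequalities show that, with probability at least $1-1/n$:
\begin{itemize}
\item every coarse cube of $P_X$-mass at least $2n^{-3/4}$ is retained;
\item on every retained cube, $|\bar Z-\eta|\le n^{-1/16}+Ch_0^{\min\{1,\beta\}}$.
\end{itemize}
Fix $\gamma>0$ such that the last bound and $t$ are both $o(n^{-\gamma})$.

From now on, $Q$ ranges over the cubes inside retained coarse cubes, and $I=\bigcup_QI_Q$. The coarse cubes of mass below $2n^{-3/4}$ have total mass at most $2n^{-1/2}$. So the number $n_0$ of points $X_i$ in them satisfies $\E n_0^2\le Cn$. On the event above, $n-|I|\le n_0$.

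\paragraph{Step 2: a polynomial estimate on each cube.}
Let $\mathcal C$ be the set of polynomials of degree less than $\beta$ with coefficients in $n^{-1}\mathbb Z\cap[-C_1,C_1]$, where $C_1$ is a large constant. Then $|\mathcal C|\le n^C$. Call $c\in\mathcal C$ admissible on $Q$ if
\[
\tau\le c\le1-\tau\quad\text{and}\quad|c-\bar Z|\le n^{-\gamma}
\]
at all inputs from either half that lie in $Q$. Let $c_Q$ be an admissible polynomial that maximizes the Bernoulli likelihood of the first-half observations in $Q$. If some cube has no admissible polynomial, the final estimate is $0$.

We next exhibit a good candidate $c^0$. Take a Taylor polynomial $p_Q$ of $\eta$ on $Q$, form $p_Q+C_2t(1-2p_Q)$ with $C_2$ large, and round the coefficients. For $P_X$-almost every point of $Q$,
\[
\tau\le c^0\le1-\tau,\qquad|c^0-\eta|\le Ct,\qquad\frac{(\eta-c^0)^2}{c^0(1-c^0)}\le\chi:=\frac{Ct^2}\tau\le\frac12 .
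\]
On the event of Step 1, $c^0$ is admissible.

For the following bounds, clip every $c\in\mathcal C$ to $[\tau,1-\tau]$. This does not change an admissible polynomial at any observed input in $Q$. Let $\Lambda(c)$ be the log likelihood ratio of $c$ to $\eta$ for the first-half observations in $Q$. Put $d_c=\mathbf 1_Q(\sqrt c-\sqrt\eta)^2\in[0,1]$. Then
\[
\E e^{\Lambda(c)/2}\le\big(1-\tfrac12\E d_c(X)\big)^n,\qquad\E e^{\frac14\sum_id_c(X_i)}\le\big(1+\tfrac12\E d_c(X)\big)^n,
\]
and
\[
\E e^{-\Lambda(c^0)}\le(1+\chi P_X(Q))^n,\qquad\E e^{-2\chi|I_Q|}\le(1-\chi P_X(Q))^n .
\]
In each line the two random variables are independent, so their product has mean at most one. Apply Markov's inequality and a union bound. With probability at least $1-1/n$, for all $Q$ and $c$,
\[
\tfrac12\Lambda(c)+\tfrac14\sum_id_c(X_i)\le CL,\qquad-\Lambda(c^0)\le2\chi|I_Q|+CL .
\]
Let $\Omega$ be the intersection of this event with that of Step 1. Put $c_i=c_Q(X_i)$ for $i\in I_Q$. On $\Omega$ we have $\Lambda(c_Q)\ge\Lambda(c^0)$, and hence, for a constant $A$,
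\begin{equation}\label{pilotok}
\sum_{i\in I_Q}(\sqrt{\eta_i}-\sqrt{c_i})^2\le A\sigma_Q^2,\qquad|\eta_i-c_i|\le2n^{-\gamma}.
\end{equation}

\paragraph{Step 3: use of Theorem \ref{local}.}
Let $C_0$ correspond to this $A$. Take $N=\lfloor\alpha L\rfloor$, with $\alpha\in(0,1]$ so small that
\begin{equation}\label{degree}
C_0^N\le\min\{n^\gamma/2,\ 1/t\},\qquad\text{and also } C_0^N\le nt^2/L^2\text{ if }\kappa=2 .
\end{equation}
This is possible because each right side grows at least like a positive power of $n$.

Condition on the first half and on $X_1,\dots,X_n$. The event $\Omega$ is determined by these variables, and we suppose that it holds. The $Z_i$ are then independent Bernoulli variables with means $\eta_i$. By \eqref{pilotok} and \eqref{degree}, Theorem \ref{local} applies in every cube with $I_Q\ne\emptyset$. Statistics $U_Q$ from different cubes are conditionally independent.

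Put $w_i=c_i+\Delta_i$. If $w_i>2$, then $\Delta_i\ge w_i/2$. So $w_i\le2+4\Delta_i^2/w_i$ for every $i$. By \eqref{budget} and \eqref{total},
\begin{equation}\label{sums}
\sum_{i\in I}\frac{\Delta_i^2}{w_i}\le Cnt^\kappa,\qquad\sum_{i\in I}w_i\le Cn .
\end{equation}

\emph{Case $\kappa=1$.} We have $0\le\eta_i/w_i\le C_0$ and $|\eta_i/w_i-1|\le C\Delta_i/w_i$. We use the identity
\[
\eta_i\log\eta_i=\eta_i(1+\log w_i)-w_i+w_i\,\ell(\eta_i/w_i).
\]
Take $p$ from Lemma \ref{approx} with $B=C_0$, and set $\Pi_i(y)=w_i\,p((c_i+\Delta_iy)/w_i)$. Since $|p(s)|\le C(s-1)^2$ on $[0,1]$, we have $\|\Pi_i\|_{[0,1]}\le C\Delta_i^2/w_i$. So the quantity $W$ of the cube $Q$ is at most $C\sigma_Q^2$. Define
\[
S=\sum_{i\in I}\big(Z_i(1+\log w_i)-w_i\big)+\sum_QU_Q .
\]
By Lemma \ref{approx}, \eqref{bv} and \eqref{sums}, the conditional bias of $S$ for $\sum_{i\in I}g(\eta_i)$ is at most
\[
C(N^{-2}+e^{-N})\sum_{i\in I}\Delta_i^2/w_i\le Cnt/L^2 .
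\]
As $\eta_i\le\min\{1,C_0w_i\}$, we have $\eta_i(1+\log w_i)^2\le C(1+w_i)$. So the first sum in $S$ has conditional variance at most $Cn$. The second has conditional variance at most
\[
C\,C_0^N\sum_Q\sigma_Q^2\le C\,C_0^Nnt\le Cn .
\]

\emph{Case $\kappa=2$.} Let $\Pi_i$ be the best approximation of degree $N$ on $[-C_0,C_0]$ to $y\mapsto g(c_i+\Delta_iy)-g(c_i)$. By (F1), its error is at most $C\Delta_i/N$, and $\|\Pi_i\|_{[0,1]}\le C\Delta_i$. Define
\[
S=\sum_{i\in I}g(c_i)+\sum_QU_Q .
\]
The Cauchy--Schwarz inequality, with \eqref{budget} and \eqref{sums}, gives
\[
\sum_{i\in I}\Delta_i\le Cnt,\qquad\Big(\sum_{i\in I_Q}\Delta_i\Big)^2\le C\sigma_Q^2\sum_{i\in I_Q}w_i .
\]
By \eqref{bv} and \eqref{degree}, the conditional bias of $S$ is at most $Cnt/L$. Its conditional variance is at most $C\,C_0^Nn\le Cn^2t^2/L^2$.

\paragraph{Step 4: removing the conditioning.}
Let $\hat T$ be $S/n$ clipped to $[-1,1]$. Three errors remain. The omitted indices contribute at most $n_0/n$. The average $n^{-1}\sum_{i\le n}g(\eta_i)$ has mean $T$ and variance at most $1/n$. The complement of $\Omega$ has probability at most $2/n$. Each adds at most $C/n$ to the mean squared error. Hence
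\[
\big(\E|\hat T-T|^2\big)^{1/2}\lesssim tL^{-2/\kappa}+n^{-1/2}.
\]
The right side is of order $\varepsilon_n$ for $\kappa=1$, and of order $\varepsilon'_n$ for $\kappa=2$. \qed

\subsection{Proof of Theorem \ref{density}}

Generate labelled pairs as follows. Toss a fair coin for the label. If it is $1$, use a fresh draw from $f$ as the input. Otherwise use a uniform point. The resulting distribution $P$ has input density $(1+f)/2$ and $\eta=f/(1+f)$. Since $f\ge0$, this $\eta$ lies in a H\"older-$\beta$ ball whose radius depends only on $(d,\beta,r)$. By \eqref{bayes},
\[
\Ent(f)=2\Rl(P)-\int G(f),\qquad G(u)=(1+u)\log(1+u).
\]
Theorem \ref{upper} handles the first term.

For the second term, use half of the sample to form the $L^2$ projection estimator of $f$ onto piecewise polynomials of degree less than $\beta$, on cubes of side $h\asymp n^{-1/(2\beta+d)}$. Clip it to $[0,r]$, and call the result $\tilde f$. The projection kernel is bounded by $Ch^{-d}$ and vanishes between different cubes. Taylor's theorem and the fourth moment of a sum of independent variables therefore give
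\[
\sup_x\E|\tilde f(x)-f(x)|^4\lesssim h^{4\beta}+(nh^d)^{-2}\lesssim n^{-\frac{4\beta}{2\beta+d}}.
\]
Estimate $\int G(f)$ by $\int(G(\tilde f)-\tilde fG'(\tilde f))$ plus the average of $G'(\tilde f)$ over the other half of the sample. Since $0<G''\le1$, the conditional bias is at most $\frac12\int(\tilde f-f)^2$. The conditional variance is $O(1/n)$. So the root mean squared error is $O(n^{-2\beta/(2\beta+d)}+n^{-1/2})$. This is $O(\varepsilon_n)$, because $2\beta/(2\beta+d)>\beta/(\beta+d)$. \qed

\subsection{Proof of Theorem \ref{compupper}}

The ball $\B([0,1]^{d_*})$ has uniform metric entropy $O(u^{-d_*/\beta})$ at radius $u$ \cite{KT}. Every component in a composition is H\"older continuous with exponent $\min\{1,\beta\}$. Changing each smooth component by at most $u\le1$ therefore changes the composition by at most $Cu^{\min\{1,\beta\}^q}$. There are finitely many choices of component types and arguments. So the compositions have a uniform $\epsilon$-net $\mathcal C$ with $\log|\mathcal C|\le C\epsilon^{-d_*/\beta_*}$.

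Take $\epsilon=n^{-\beta_*/(\beta_*+d_*)}$, with $n$ large, and clip the net to $[\epsilon,1-\epsilon]$. Let $\mathrm{KL}(c)$ be the Bernoulli Kullback--Leibler divergence $\mathrm{KL}(\eta(x)\|c(x))$, averaged over $P_X$. Some $c\in\mathcal C$ is almost surely within $2\epsilon$ of $\eta$, and it satisfies
\[
\mathrm{KL}(c)\le\int\frac{(\eta-c)^2}{c(1-c)}\dd P_X\le8\epsilon .
\]
As before, assume there are $2n$ observations. Put the uniform prior on $\mathcal C$, and let $\hat c$ be the average of the posterior means after $0,\dots,n-1$ observations. The mixture likelihood is at least $1/|\mathcal C|$ times the likelihood of each member. The chain rule and convexity then give, as in \cite{YB},
\[
\E\,\mathrm{KL}(\hat c)\le8\epsilon+n^{-1}\log|\mathcal C|\le C\epsilon .
\]

Let $\hat R_n$ be the average cross entropy of $\hat c$ on the second half. Its conditional mean is $\Rl(P)+\mathrm{KL}(\hat c)$. To bound the variance, note that $\eta\log^2\hat c\le C$ where $\hat c\ge\eta/4$. Elsewhere,
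\[
\eta\log^2\hat c\le4(\sqrt\eta-\sqrt{\hat c})^2\log^2\epsilon .
\]
The same bounds hold for $1-\eta$ and $1-\hat c$. The squared Hellinger distance is at most the divergence, so one loss has second moment at most $C+C\epsilon\log^2\epsilon\le C$. Thus $\E|\hat R_n-\Rl(P)|\lesssim\epsilon+n^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{lower}}

We use the method of two priors (Section 2.7.4 of \cite{Tsy}) in the following form. Suppose that under two priors the target lies, with probability tending to one, within $s/4$ of two respective numbers at distance $s$. Suppose also that the two mixture laws of the sample have total variation distance at most $1/2$. Thresholding an estimator at the midpoint gives a test, so its maximal mean absolute error is $\gtrsim s$.

\paragraph{The term $n^{-1/2}$.}
For (1), compare the constant functions $\eta=u$ and $\eta=u+a_0n^{-1/2}$, where $u=\min\{r,1\}/4$ and $a_0$ is small. Here $H'(u)\ne0$.

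For (3), compare the densities $1+u\cos(2\pi x_1)$ at $u=\frac12$ and $u=\frac12+a_0n^{-1/2}$. Their entropy is strictly concave in $u$ with its maximum at $0$, so its derivative at $\frac12$ is nonzero.

In both cases the Kullback--Leibler divergence between the samples is $O(a_0^2)$, and Pinsker's inequality applies.

\paragraph{The priors.}
Take $\kappa=1$ for (1) and (3), and $\kappa=2$ for (2). Put $L=\log n$, and let $m$ be the smallest even integer that is at least $(n/L)^{1/(\kappa\beta+d)}$.

Fix a nonzero smooth $\psi$ with values in $[0,1]$ and support in $(0,1)^d$. Let $\psi_Q$ be its rescaled copy in a grid cube $Q$ of side $1/m$. We use only the $m^d/2$ cubes in $\{x_1\le\frac12\}$. Let $a=a_0m^{-\beta}$, with $a_0$ small. For $\theta_Q\in[-1,1]$, put
\[
\eta_\theta=\bar\eta+a\sum_Q\theta_Q\psi_Q,\qquad
\bar\eta=\begin{cases}\eta^\circ+a\sum_Q\psi_Q,&\kappa=1,\\ 1/2,&\kappa=2.\end{cases}
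\]
Here $\eta^\circ$ is a fixed nonzero smooth function supported in $\{x_1>\frac12\}$, with values in $[0,\frac12]$ and H\"older norm at most $r/2$. The bumps have disjoint supports, so for small $a_0$ every $\eta_\theta$ lies in $\B$ and takes values in $[0,1]$. Let $P_X$ be uniform.

Take $g(\theta)=-(1+\theta)\log(1+\theta)$ if $\kappa=1$, and $g(\theta)=-|\theta|$ if $\kappa=2$. Let $N=\lceil9L\rceil$. Under the two priors, the $\theta_Q$ are i.i.d.\ from the measures $\nu_0$ and $\nu_1$ of (F3).

\paragraph{Separation.}
Substitute $\eta_\theta$ into the relevant Bayes risk. When $\kappa=1$, use $-(1-u)\log(1-u)=u+O(u^2)$ on $\{x_1\le\frac12\}$. The result has the form
\begin{equation}\label{form}
A_0+am^{-d}\sum_Q\Big(g(\theta_Q)\int\psi+A_1\theta_Q\Big)+O(a^2),
\end{equation}
where $A_0$ and $A_1$ do not depend on $\theta$, and $|A_1|\le CL$.

By (F2) and (F3), the means of the main term under the two priors differ by $\gtrsim aL^{-2/\kappa}$. Its standard deviation is $O(aLm^{-d/2})$. Both this and $a^2$ are $o(aL^{-2})$. So the target concentrates around two values at distance $\gtrsim aL^{-2/\kappa}$, which is the required order.

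\paragraph{Closeness of the mixtures.}
With probability tending to one, every cube contains at most $2nm^{-d}$ inputs. Condition on such inputs. Under each mixture, the cubes are then independent.

In a cube $Q$, the likelihood ratio of $\eta_\theta$ to $\bar\eta$ is $\prod_{X_i\in Q}(1+\theta_Q\xi_i)$, where
\[
\xi_i=\frac{a\psi_Q(X_i)(Z_i-\bar\eta(X_i))}{\bar\eta(X_i)(1-\bar\eta(X_i))},
\]
and $\xi_i=0$ if $\psi_Q(X_i)=0$. Under $\bar\eta$, these variables are independent and centered. For small $a_0$,
\[
\sum_{X_i\in Q}\E\xi_i^2\le8a^\kappa nm^{-d}\le L .
\]
Their elementary symmetric polynomials are orthogonal, and the $k$-th has second moment at most $L^k/k!$. The first $N$ moments of $\nu_0$ and $\nu_1$ agree. So the two mixed likelihood ratios have squared $L^2$ distance at most
\[
4\sum_{k>N}\frac{L^k}{k!}\le4e^{-N}e^{eL}\le4n^{-6}.
\]
The total variation distance is thus at most $n^{-3}$ per cube. Its sum over the cubes tends to zero. This proves (1) and (2).

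\paragraph{Densities.}
Use the construction with $\kappa=1$ and $r=1$. Put $\pi_\theta=\int\eta_\theta$, $\pi^\circ=\int\eta^\circ$ and $f_\theta=\eta_\theta/\pi_\theta$. The H\"older norm of $f_\theta$ is at most $1/\pi^\circ$, and
\[
\Ent(f_\theta)=\log\pi_\theta-\pi_\theta^{-1}\int\eta_\theta\log\eta_\theta .
\]
The variable $\pi_\theta\in[\pi^\circ,1]$ has the same mean under both priors, and its standard deviation is $O(am^{-d/2})$. The integral $-\int\eta_\theta\log\eta_\theta$ is bounded and has the form \eqref{form}. So $\Ent(f_\theta)$ concentrates around two values at distance $\gtrsim aL^{-2}$.

With probability tending to one, the labelled sample has at least $n'=\lfloor\pi^\circ n/2\rfloor$ positive labels. The first $n'$ corresponding inputs are i.i.d.\ with density $f_\theta$. Hence the two mixtures of $f_\theta^{\otimes n'}$ also have total variation distance tending to zero. Since $n'\asymp n$ takes every large integer value, (3) follows. \qed

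\subsection{Proof of Theorem \ref{complower}}

The class contains the small constant functions, which gives the term $n^{-1/2}$ as above.

\paragraph{The functions.}
Let $P_X$ be uniform, and let $x'$ and $x''$ be disjoint blocks of $d_*$ coordinates. Divide $[0,1]^{d_*}$ into $M=m^{d_*}$ cubes with bumps $\psi_Q$ as before, and put $\Psi=\sum_Q\psi_Q$. For sign vectors $s,s'\in\{-1,1\}^M$, let
\[
S_1=\sum_Qs_Q\psi_Q(x'),\qquad S_2=\sum_Qs'_Q\psi_Q(x'').
\]
We claim that for some $a\asymp m^{-\beta_*}$, all the functions
\[
\eta_{s,s'}=a|S_1-S_2|,\qquad\bar\eta=a\max\{\Psi(x'),\Psi(x'')\}
\]
are admissible compositions.

Fix a small $a_0>0$, and let $b=a_0m^{-\beta}$. The map $g_0$ produces $u=b(1+S_1)$ and $v=b(1+S_2)$. Unused components are zero.

If $\beta>1$, the map $g_1$ produces $y=\max\{u,v\}$ and $y'=a_0(u+v)/2$. Maxima of one argument carry these values to the last map. That map returns $a_0(a_0y-y')=a_0^2|u-v|/2$.

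If $\beta\le1$, the map $g_1$ produces $a_0b^{\beta-1}\min\{|u-v|,2b\}$. As a function of $(u,v)$ this has H\"older norm at most $Ca_0$, and its value is $a_0b^\beta|S_1-S_2|$. Each later map applies $y\mapsto a_0b^{\beta-1}\min\{y,2b\}$, where $b$ now denotes the current amplitude. The final amplitude is of order $m^{-\beta^{q+1}}$.

For $\bar\eta$, start from $u=b\Psi(x')$ and $v=b\Psi(x'')$. If $\beta>1$, let the last map return $a_0^2y/2$. If $\beta\le1$, replace $|u-v|$ by $\max\{u,v\}$. This proves the claim.

Put $\omega=a\min\{\Psi(x'),\Psi(x'')\}$. For $x'\in Q$ and $x''\in Q'$,
\[
\eta_{s,s'}=\bar\eta-s_Qs'_{Q'}\,\omega .
\]
Choose $m\asymp n^{1/(\beta_*+d_*)}$ so that $4na\le M$. We compare the point mass at $\bar\eta$ with the uniform prior on $(s,s')$.

\paragraph{Closeness of the mixtures.}
For large $n$, we have $\chi:=\int\omega^2/(\bar\eta(1-\bar\eta))\le2a$, with $0/0=0$. Let $V$ and $V'$ be independent sums of $M$ independent random signs. Under $\bar\eta$, the mixed likelihood ratio has second moment
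\[
\E\Big(1+\frac{\chi VV'}{M^2}\Big)^n\le\E e^{n\chi VV'/M^2}\le\E e^{n^2\chi^2V^2/(2M^3)}\le\Big(1-\frac{n^2\chi^2}{M^2}\Big)^{-1/2}<\frac54 .
\]
Here we used $\E e^{\lambda V}\le e^{M\lambda^2/2}$ and its consequence $\E e^{\lambda V^2/(2M)}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. The total variation distance is therefore at most $1/4$.

\paragraph{Separation.}
Let $H_\pm=\int H(\bar\eta\mp\omega)$, which is $O(a\log n)$. Let $\bar s$ and $\bar s'$ be the averages of the signs. The Bayes logistic risk of $\eta_{s,s'}$ is
\[
\tfrac12(H_++H_-)+\tfrac12\bar s\bar s'(H_+-H_-).
\]
Since $\E|\bar s\bar s'|\le1/M$, the second term is $o(a)$ in probability. Also $-H''\ge1/(2a)$ on $(0,2a]$, so
\[
\int H(\bar\eta)-\tfrac12(H_++H_-)\ge\frac1{4a}\int\omega^2\gtrsim a\asymp n^{-\frac{\beta_*}{\beta_*+d_*}}.
\]
The method of two priors completes the proof. \qed

\end{document}
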